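\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}

\begin{document}

\title{Order Statistics Combiners for Correlated Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tumer and Ghosh showed that averaging $N$ classifiers whose errors have
correlation $\delta$ multiplies the error in excess of the Bayes rate by
$\tau=(1+\delta(N-1))/N$. Their corresponding result for order statistics
combiners requires independent errors. This article removes that requirement.
With $\delta$ bounding the correlation of transformed errors, we determine the
worst-case reduction factor, up to absolute constants, for every error
distribution, ensemble size, rank and value of $\delta$. For $\delta=0$ the
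lower bound is attained by pairwise independent errors. As a consequence we
characterize the distributions for which the median has a factor of order
$\tau$. For Gaussian marginals the worst-case factor of the maximum has order
$(1+\log N\tau)^2/\log 2N$, so this combiner can deteriorate without bound as
classifiers are added. We also show that $\tau$ is asymptotically minimax among
all combiners. Finally, for jointly Gaussian errors with arbitrary nonnegative
correlations, the factor of the median is at most $5.73\,\tau$, and the constant
cannot be lowered below $4$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Classifiers trained on the same problem make different errors, and pooling
their outputs often gives a better decision than any one of them. They also
share data and features, so their errors are seldom independent. A useful
analysis of a combining rule therefore has to say how much of its benefit
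survives correlation.

Tumer and Ghosh~\cite{tg99} studied this question through the {\em added
error}, the error rate minus the Bayes rate. They showed that, to first order,
it is proportional to the variance of the classifier's output error, and they
obtained two reduction formulas:
\begin{equation}
E_{add}^{ave}=\frac{1+\delta(N-1)}{N}\,E_{add},
\qquad
E_{add}^{os}=\alpha\,E_{add}.
\label{eq:tg}
\end{equation}
The first concerns the average of $N$ unbiased classifiers with mean error
correlation $\delta$. The second concerns the median, the maximum or any other
order statistic. It assumes independent errors, and $\alpha$ is read from
tables of variances of order statistics.

The linear theory has since been extended to unequal classifiers and weighted
averages~\cite{fr05}, and to weaker assumptions on the decision
boundary~\cite{bfr07}. The order statistics theory has been extended to trimmed
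and spread combiners~\cite{tg02}, and fusion rules have been compared at a single
input for independent normal or uniform errors~\cite{ku02}. To our knowledge,
the dependence of $\alpha$ on the correlation has not been determined. Our
objective is an analysis that:
\begin{itemize}
\item gives the worst-case $\alpha$ of every order statistic of correlated
errors, with upper and lower bounds that match up to absolute constants
(Theorem~\ref{thm:main}, the main result);
\item shows that no combiner can guarantee an asymptotically smaller factor than
the average does (Theorem~\ref{thm:ave}); and
\item compares the median with the average, with an explicit constant, for
every nonnegatively correlated Gaussian ensemble (Theorem~\ref{thm:gauss}).
\end{itemize}

Section~\ref{sec:boundary} reduces the added error to a variance.
Section~\ref{sec:lin} defines the correlation factor and treats linear
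combining. In Section~\ref{sec:os} we prove the main result and evaluate it in
examples. Section~\ref{sec:gauss} deals with jointly Gaussian errors, and
Section~\ref{sec:disc} discusses the scope of the results. Throughout, $N\ge2$,
the letters $c$ and $C$ denote positive absolute constants that may change from
line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write $\phi$ and $\Phi$
for the standard normal density and distribution function, and
$\bar\Phi=1-\Phi$.

\section{Class Boundaries and Added Error}
\label{sec:boundary}

We begin by stating the first order analysis of~\cite{tg99} as a limit theorem,
valid for any input space and any number $L$ of classes. Let $p_j(x)$ be the
posterior probability of class $j$. The $j$th output of classifier $m$ is
\[
f_j^m(x)=p_j(x)+h\,\epsilon_j^m(x),
\]
where $h>0$ sets the size of the errors. At each $x$, the $L$ vectors
$\epsilon_j=(\epsilon_j^1,\dots,\epsilon_j^N)$ are independent copies of a vector
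$\epsilon$ whose law does not depend on $x$. Every coordinate of $\epsilon$ has
distribution function $F$ and variance $\sigma^2\in(0,\infty)$. The errors at
different inputs may depend on each other in any jointly measurable way.

A {\em combiner} is a measurable map $\psi:\mathbb R^N\to\mathbb R$ that lies
between the smallest and the largest of its arguments and satisfies
$\psi(a\one+hz)=a+h\psi(z)$ for $h>0$. The combined output for class $j$ is then
$p_j+he_j$, where $e_j=\psi(\epsilon_j)$. The class with the largest output is
selected.

We assume that the class with the largest posterior, the {\em top} class, is
almost surely unique. For $j\ne k$ we assume that
$P(j\text{ is top},\ p_j-p_k\in dt)$ has a bounded density $g_{jk}(t)$ with a
limit $g_{jk}(0)$ as $t\downarrow0$, and that these limits are not all zero.
Finally, we assume that the probability that the third largest posterior is
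within $t$ of the largest is $o(t)$.

\begin{lemma}
\label{lem:boundary}
The expected added error of $\psi$ is at most
$\frac12h^2\Var\psi(\epsilon)\sum_{j\ne k}\|g_{jk}\|_\infty$ for every $h$, and
\[
\lim_{h\to0}\frac{E_{add}^{\psi}}{h^2}
=\frac12\Var\psi(\epsilon)\sum_{j\ne k}g_{jk}(0).
\]
\end{lemma}

\begin{proof}
By Fubini's theorem we may take $(e_1,\dots,e_L)$ independent of $x$. Fix its
value. Selecting $k$ when $j$ is top costs $p_j-p_k$, and can happen only if
$p_j-p_k\le h(e_k-e_j)$. The cost is thus at most
\[
\sum_{j\ne k}(p_j-p_k)\,1\{j\text{ is top},\ p_j-p_k\le h(e_k-e_j)\},
\]
whose mean over $x$ is $\sum_{j\ne k}\int_0^{h(e_k-e_j)_+}t\,g_{jk}(t)\,dt$.
Since $E(e_k-e_j)_+^2=\Var\psi(\epsilon)$, the first claim follows.

Put $D=\max_j e_j-\min_j e_j$. The cost and the displayed sum are both at most
$LhD$. They agree almost surely unless the third largest posterior is within
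$hD$ of the largest. Their means therefore differ by $o(h^2)$, and dominated
convergence gives the limit.
\end{proof}

The ratio of the added error of $\psi$ to that of a single classifier
consequently tends to the {\em reduction factor}
\[
\alpha=\Var\psi(\epsilon)/\sigma^2 .
\]
The rest of the article is concerned with this quantity.

\section{Linear Combining}
\label{sec:lin}

\subsection{The Correlation Factor}

Ordinary correlation controls the average, but it does not control an order
statistic. To see this, choose an odd function $\gamma$ with $|\gamma|\le1$,
$\int x\gamma\phi=0$ and $\int_0^\infty\gamma\phi\ne0$. Toss one fair sign, and
draw all the errors independently from the density $\phi(1\pm\gamma)$. They are
standard normal and uncorrelated. Yet their median converges, as $N\to\infty$,
to one of two opposite nonzero values, so its variance does not tend to zero.

We therefore bound the correlation of transformed errors, as in the definition
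of maximal correlation~\cite{re59}. For $0\le\delta\le1$, let
$\cC=\cC(F,N,\delta)$ be the class of laws of $\epsilon$ with marginals $F$ such
that
\[
\frac1{N(N-1)}\sum_{l\ne m}\Cov\big(g(\epsilon^l),g(\epsilon^m)\big)
\le\delta\,\Var_Fg
\qquad\text{for all }g\in L^2(F).
\]
We call these laws {\em ensembles}. With
\[
r=1+\delta(N-1),\qquad \tau=r/N,
\]
the condition is equivalent to
\begin{equation}
\Var\Big(\frac1N\sum_m g(\epsilon^m)\Big)\le\tau\Var_Fg .
\label{eq:class}
\end{equation}
Note that $\max\{\delta,1/N\}\le\tau\le\delta+1/N$.

Pairwise independent errors belong to $\cC(F,N,0)$. For jointly Gaussian errors
with nonnegative correlations, the Hermite expansion of $g$ shows that the
smallest admissible $\delta$ is the ordinary mean correlation used
in~(\ref{eq:tg}).

\subsection{Ensembles Built from Cell Counts}
\label{sec:counts}

Let $Q(u)=\inf\{x:F(x)\ge u\}$. If uniform variables $U_1,\dots,U_N$ on $[0,1]$
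satisfy~(\ref{eq:class}), then so do the errors $\epsilon^m=Q(U_m)$. It is
therefore enough to construct uniform ensembles.

Divide $[0,1]$ into $N$ equal cells, numbered from left to right. A {\em count
law} $B$ is the law of a vector $n$ of nonnegative integers with sum $N$. It
generates a sample as follows: place $n_j$ independent uniform points in cell
$j$, and label all the points in random order. Write
\[
\Sigma(B)=E(n-\one)(n-\one)^{\top},\qquad \Pi=I-\one\one^{\top}/N .
\]
Suppose that $En=\one$. Then each $U_m$ is uniform. If $\gamma$ is the vector of
cell means of $g$, conditioning on $n$ gives
\[
\Var\Big(\frac1N\sum_mg(U_m)\Big)
=\frac{\gamma^{\top}\Sigma(B)\gamma}{N^2}
+\frac1N\,E\Var\big(g(U_1)\mid\text{cell of }U_1\big).
\]
Hence $\Sigma(B)\preceq r\Pi$ implies~(\ref{eq:class}). If $\Sigma(B)=\Pi$, then
$E(n_jn_l-n_j1_{j=l})=1-1/N$ for all $j,l$, and the $U_m$ are pairwise
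independent.

Three count laws with mean $\one$ will be used repeatedly:
\begin{itemize}
\item the {\em stratified} law $B_{str}$, with $n=\one$ and $\Sigma=0$;
\item the {\em multinomial} law $B_{mul}$ of an independent sample, with
$\Sigma=\Pi$;
\item the {\em collapsed} law $B_{col}$, which puts all points in one uniformly
chosen cell, with $\Sigma=N\Pi$.
\end{itemize}

\subsection{Averaging is Asymptotically Minimax}

Taking $g(x)=x$ in~(\ref{eq:class}) shows that the average has $\alpha\le\tau$
throughout $\cC$, which is the first formula of~(\ref{eq:tg}). No other rule
does asymptotically better, even one designed with knowledge of $F$ and
$\delta$.

\begin{theorem}
\label{thm:ave}
For each $F$ there are numbers $\eta_N\to0$ such that, for all $\delta$, every
combiner has $\alpha\ge(1-\eta_N)\tau$ on some ensemble in $\cC(F,N,\delta)$.
\end{theorem}

\begin{proof}
Use the mixture $\tau B_{col}+(1-\tau)B_{str}$, which has $\Sigma=r\Pi$. For
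$\delta=0$ this is a standard example of pairwise independence. The variance of
$\psi$ is at least $\tau$ times its variance under $B_{col}$. Under $B_{col}$,
the distribution functions of the smallest and the largest error are within
$1/N$ of $F$, and hence so is that of $\psi$. Variance is lower semicontinuous
under weak convergence, so the infimum of the variance over all such
distributions tends to $\sigma^2$.
\end{proof}

\section{Order Statistics}
\label{sec:os}

\subsection{Background}

Extreme variances of order statistics are known for independent samples with an
unrestricted parent distribution~\cite{pa95}, and for samples with unrestricted
dependence~\cite{ry08}. See~\cite{lsw26} for recent bounds when only the
marginals are given. Order statistics under limited independence were studied by
Mallows~\cite{ma69}, Kemperman~\cite{ke97} and Papadatos~\cite{pa01}. For
pairwise independent variables, the largest probability that an order statistic
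exceeds one fixed threshold is known exactly~\cite{bp89,rn23}.

A variance involves all thresholds at once, and no single ensemble need be
extremal for all of them. For the median of pairwise independent uniform
variables, integrating the optimal single-threshold bounds gives a variance
bound of order $(\log N)/N$. We will see that the true order is $1/N$. The
reason is that the tail bound has two parts. One part can be attained at all
thresholds simultaneously and enters the answer through an integral. The other
enters only through a supremum.

\subsection{Combining Correlated Classifiers through OS}

Fix a rank $1\le i\le N$, let $Y$ be the $i$th smallest coordinate of
$\epsilon$, and put
\[
p=\frac{i-1/2}{N},\qquad q=1-p,\qquad x_p=Q(p).
\]
For $u\in[0,1]$, let $d(u)$ be the distance from $u$ to the $i$th cell
$[(i-1)/N,\,i/N]$, and define
\begin{align*}
k(u)&=\min\Big\{\frac up,\frac{1-u}q\Big\},&
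t(u)&=\delta+\min\Big\{\frac1N,u,1-u\Big\},\\
v(u)&=\min\Big\{1,\frac{\tau pq}{(u-p)^2}\Big\},&
w(u)&=k(u)\min\Big\{1,\frac{t(u)}{d(u)}\Big\}.
\end{align*}
A minimum containing a zero denominator is read as $1$. Let
\[
V_1=\sup_{p/2\le u\le1-q/2}\big(Q(u)-x_p\big)^2\,v(u),
\qquad
V_2=\int_{-\infty}^{\infty}2|x-x_p|\,w(F(x))\,dx .
\]

\begin{theorem}
\label{thm:main}
There is an absolute constant $c>0$ such that, for all $F$, $N$, $i$ and
$\delta$,
\[
c\,(V_1+V_2)\;\le\;\sup_{\cC}\Var Y\;\le\;\sup_{\cC}E(Y-x_p)^2
\;\le\;32\,(V_1+V_2).
\]
When $\delta=0$, the same bounds hold with the suprema restricted to pairwise
independent errors.
\end{theorem}

In other words, the worst-case reduction factor $\alpha^*_{i:N}$ of the $i$th
order statistic satisfies
\begin{equation}
\alpha^*_{i:N}\asymp(V_1+V_2)/\sigma^2 .
\label{eq:alpha}
\end{equation}

Some notation is common to both halves of the proof. We write
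$\epsilon^m=Q(U_m)$, let $T$ be the $i$th smallest of the $U_m$, and let $\mu$ be
their empirical measure. Then $Y=Q(T)$, and $Y>x$ exactly when $T>F(x)$. Put
\[
K=N-i+1=Nq+\tfrac12,\qquad \bar u=1-u,\qquad u_1=1-q/2 .
\]
The event $T>u$ says that at least $K$ points exceed $u$. The variable $T$ has
no atoms, and the reflection $u\mapsto1-u$, $i\mapsto N+1-i$ exchanges the two
sides of $x_p$. We therefore treat only the upper side, on which $u\ge p$ and
$k(u)=\bar u/q$.

\subsection{The Upper Bound}

Given an ensemble in $\cC$, obtain uniform variables with $\epsilon^m=Q(U_m)$ by
randomizing independently at the atoms of $F$. Conditioning on $\epsilon$ and
using $\tau\ge1/N$ shows that the $U_m$ also satisfy~(\ref{eq:class}).

The idea is to compare $T$ with a variable that depends on the sample only
through its count at the single threshold $p$. Let
\[
A=p-\mu[0,p],\qquad T_0=\min\{p+2A_+,\,u_1\}.
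\]
Then
\begin{equation}
(Y-x_p)_+^2\le\big(Q(T_0)-x_p\big)^2
+\int_{x_p}^\infty2(x-x_p)\,1\{T_0\le F(x)<T\}\,dx .
\label{eq:split}
\end{equation}
The first term is at most $V_1/v(T_0)\le V_1\big(1+4A^2/(\tau pq)\big)$. Since
$EA^2\le\tau pq$, its mean is at most $5V_1$. For the second term we claim that
\begin{equation}
P(T_0\le u<T)\le32\,w(u)\qquad(p\le u\le1).
\label{eq:resid}
\end{equation}

Suppose first that $u<u_1$. On the event in question, $A\le(u-p)/2$ and
$\mu[0,u]<p$. Consequently
\[
\mu(p,u]<A\le(u-p)/2 .
\]
The variable $\mu(p,u]$ has mean $u-p$ and variance at most $\tau(u-p)$. By
Chebyshev's inequality the event has probability at most
$\min\{1,4\tau/(u-p)\}$. In this range $k\ge1/2$, $d\le u-p$ and
$t\ge\delta+1/(4N)\ge\tau/4$, which gives~(\ref{eq:resid}).

Suppose next that $u\ge u_1$, and let $M$ be the number of points above $u$.
Markov's inequality gives $P(T>u)\le N\bar u/K\le k(u)$. This is enough when
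$K=1$, since $d(u)=0$ in that case. For $K\ge2$ we also have
\[
P(T>u)\le\frac{\tau\bar u}{(u-p)^2}\le\frac{4\tau\bar u}{q^2},
\qquad
P(T>u)\le\frac{EM(M-1)}{K(K-1)}\le\frac98\,\frac{\bar u(\delta+\bar u)}{q^2}.
\]
The first bound is Chebyshev's inequality. The second uses
$EM(M-1)\le N^2\bar u(\delta+\bar u)$, which follows from~(\ref{eq:class}), and
$K(K-1)\ge\frac89(Nq)^2$. Use the first bound when $\bar u\ge1/N$ and the second
otherwise. Since $u\ge1/2$ and $d\le q$, we get $P(T>u)\le4kt/d$. Together with
Markov's bound, this proves~(\ref{eq:resid}).

Taking means in~(\ref{eq:split}) and adding the lower side gives
$E(Y-x_p)^2\le10V_1+32V_2$.

\subsection{Completing a Count Law}

For the lower bound we need count laws that push $T$ upward. The natural
candidates have neither uniform marginals nor the right covariance. The next
lemma corrects both at the cost of a constant factor in probability. Its proof
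uses Krivine's device~\cite{kr79} for producing signs with prescribed
correlations.

\begin{lemma}
\label{lem:complete}
Let $B$ be a count law with $En_j\le8$ for all $j$ and $\Sigma(B)\preceq8rI$.
There is a count law $B^*$ with mean $\one$ such that
\[
\Sigma(B^*)\preceq r\Pi
\qquad\text{and}\qquad
B^*\ge c\,(B+B_{str}+B_{mul})\ \text{ as measures}.
\]
If $r=1$, one can arrange that $\Sigma(B^*)=\Pi$.
\end{lemma}

\begin{proof}
For $N\le3$ take $B^*=B_{mul}$, which gives every count vector probability at
least $1/27$. Assume now that $N\ge4$.

{\em The mean.} Let $a=E_Bn-\one$, so that $aa^{\top}\preceq\Sigma(B)$. Let $B'$
be the multinomial count law with mean $\one-a/8$. The entries of this vector lie
in $[1/8,9/8]$, and $\Sigma(B')\preceq\frac98I+aa^{\top}/64\preceq2rI$. The
mixture $B_1=\frac19B+\frac89B'$ has mean $\one$ and
$\Sigma(B_1)\preceq4r\Pi$. The law
$\frac18B_1+\frac14B_{mul}+\frac58B_{str}$ now proves the first assertion.

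{\em Exact covariance.} Let $r=1$ and $S=\Sigma(B_1)/4$, so that
$0\preceq S\preceq\Pi$. We construct a count law whose covariance cancels $S$,
using three independent random vectors.
\begin{itemize}
\item Let $\xi$ be the indicator of a uniformly random set of
$\lfloor N/2\rfloor$ cells. Put $\omega_1=E\xi_1\le1/2$ and
$\omega_2=E\xi_1\xi_2\ge1/10$.
\item Put $\Gamma=-\frac12(S-\operatorname{diag}S)$, so $\|\Gamma\|\le1/2$. The
operator norm is submultiplicative for entrywise products, so the matrix with
entries $\sin(\pi\Gamma_{jl}/2)$ has norm at most $\sinh(\pi/4)<1$. Adding $I$ to
it gives a correlation matrix. Let $b_j$ indicate that the $j$th coordinate of a
centered Gaussian vector with this covariance is positive. By Sheppard's
formula, $Eb_jb_l=(1+\Gamma_{jl})/4$ for $j\ne l$.
\item Let $\chi_1,\dots,\chi_N\in\{0,1,2\}$ be independent, with mean $1$ and
variance $\omega_2(1-S_{jj})/(4\omega_1)$.
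\end{itemize}
The vector $y$ with entries $y_j=\xi_jb_j\chi_j$ has equal coordinate means and
sum at most $N$. Computing diagonal and off-diagonal entries separately gives
\[
Eyy^{\top}=\frac{\omega_2}4\one\one^{\top}
+\Big(\frac{\omega_1}2-\frac{\omega_2}8\Big)I-\frac{\omega_2}8S .
\]
Given $y$, let $z$ be the indicator of a uniformly random set of $N-\sum_jy_j$
cells. Then $E[\Pi z\mid y]=0$, and $E\,\Pi zz^{\top}\Pi$ is a multiple of $\Pi$
with coefficient in $[0,1/3]$. The law $B_2$ of $y+z$ is thus a count law with
mean $\one$ and
\[
\Sigma(B_2)=\kappa\Pi-\frac{\omega_2}8S\qquad\text{for some }\kappa\in[0,1].
\]
Give $B_1$, $B_2$, $B_{mul}$ and $B_{col}$ the weights $\omega_2/128$, $1/4$,
$1/4$ and $(3-\kappa)/(4N)$. Give $B_{str}$ the remaining weight, which exceeds
$1/4$. The terms in $S$ cancel, and the mixture has $\Sigma=\Pi$.
\end{proof}

\subsection{The Lower Bound}

Every ensemble below contains the stratified one with weight at least $c$, apart
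from one modification that does not affect the event $T\le p$. Thus
$P(T\le p)\ge c$. If $Y'$ is an independent copy of $Y$, it follows that
\[
\Var Y=E(Y-Y')_+^2\ge c\,E(Y-x_p)_+^2 .
\]
It is therefore enough to find
\begin{enumerate}
\item[(a)] at most three ensembles whose probabilities $P(T>u)$ add up to at
least $c\,w(u)$, simultaneously for all $u\ge p$; and
\item[(b)] for each $u\in(p,u_1]$, an ensemble with $P(T>u)\ge c\,v(u)$.
\end{enumerate}
Indeed, integrating (a) bounds the upper half of $V_2$ by $C\sup\Var Y$, and (b)
does the same for $V_1$. All ensembles used when $\delta=0$ will be pairwise
independent.

If $K=1$, the stratified law has $P(T>u)=k(u)/2$. So (a) holds for the completion
of $B_{str}$ given by Lemma~\ref{lem:complete}. In Steps 1 and 2 we assume that
$K\ge2$.

\paragraph{Step 1: all thresholds below the last cell.}
Let $e_j$ now denote the unit vector of cell $i+j$, and consider the Helmert
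vectors
\[
\zeta_j=j\,e_j-(e_0+\dots+e_{j-1}),\qquad1\le j\le K-1 .
\]
They are orthogonal, and $|\zeta_j|^2=j(j+1)$. When $n=\one+\zeta_j$, the point
$T$ lies in cell $i+j$. Put $s=\min\{r,K\}$. Let $B$ choose $\one+\zeta_j$ with
probability
\[
\pi_j=\frac{s}{(j+s-1)(j+s)},
\]
and choose $\one$ otherwise. These probabilities telescope:
\begin{equation}
\sum_{l=j}^{K-1}\pi_l=\frac{s(K-j)}{(j+s-1)(K+s-1)}
\ge\frac{K-j}{4K}\min\Big\{1,\frac rj\Big\}.
\label{eq:tele}
\end{equation}
The sum for $j=1$ is at most $1$, so $B$ is well defined. We have $j\pi_j\le1$
and $j(j+1)\pi_j\le r$. Thus all mean counts are at most $2$, and orthogonality
gives $\Sigma(B)\preceq rI$. Apply Lemma~\ref{lem:complete}.

Let $u\ge p$ lie in cell $i+j-1$, where $1\le j\le K-1$. Then
\[
k(u)\le4(K-j)/K,\qquad d(u)\ge(j-2)/N,\qquad t(u)\le2\tau .
\]
So $w(u)$ is at most $C$ times the right side of~(\ref{eq:tele}). The completed
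ensemble has $P(T>u)\ge c\,w(u)$ for all $u\in[p,1-1/N]$.

\paragraph{Step 2: the last cell.}
For $\bar u<1/N$ we have $t=\delta+\bar u$ and $t+d\ge(K-1)/N\ge q/2$. Since
$\min\{1,t/d\}\le2t/(t+d)$,
\begin{equation}
w(u)\le4\,\frac{\bar u}q\min\Big\{1,\frac\delta q\Big\}+4\,\frac{\bar u^2}{q^2}.
\label{eq:last}
\end{equation}
We use one ensemble for each term.

The first term vanishes when $\delta=0$. For $\delta>0$, form
$m=\lfloor N/K\rfloor\ge1/(4q)$ disjoint groups of $K$ classifiers. Give each
group a common uniform value, and let the groups and the remaining classifiers
be independent. This ensemble has correlation factor at most $K/N\le2q$. Use it
with probability $\theta=\frac12\min\{1,\delta/q\}$, and use the stratified
ensemble otherwise. The mixture belongs to $\cC$, and
\[
P(T>u)\ge\theta\big(1-(1-\bar u)^m\big)\ge\theta\,\bar u/(8q).
\]

For the second term, start from the pairwise independent ensemble obtained in
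Step 1 with $r=1$. The event $n=\one+\zeta_{K-1}$ has probability at least
$c/(K(K-1))$. The event $n_N=2$ has probability at least $c$, because this is so
under $B_{mul}$. By auxiliary randomization choose disjoint subevents $E_1$ and
$E_2$ of these two events, with probabilities $\beta/(K(K-1))$ and $\beta$. Here
$\beta>0$ is a small absolute constant. We change the positions of the points in
the last cell on $E_1$ and $E_2$ only.

Use the coordinate $z=N(1-U)\in[0,1]$ in that cell, and put
$H_j=(2^{-j},2^{1-j}]$ for $j\ge1$. Define a random density $f$ as follows. With
probability $4^{-j}$ it is uniform on $H_j$. With the remaining probability $2/3$
it is the density $f_0$ that equals $\frac32(1-2^{-j})$ on $H_j$ for every $j$.
Then $Ef=1$, and
\[
R(z,z')=Ef(z)f(z')=\sum_j1_{H_j}(z)1_{H_j}(z')+\tfrac23f_0(z)f_0(z')\le\tfrac52 .
\]
So $R$ and $R'=(3-R)/2$ are both probability densities with uniform marginals.
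On $E_1$, draw $f$ and then draw the $K$ points independently from $f$. On $E_2$,
draw the two points from $R'$.

Conditionally on the counts and on the auxiliary randomization, each point is
still uniform in its cell, and points in different cells are still independent.
The expected density of ordered pairs within the last cell changes by
\[
\beta(R-1)+2\beta(R'-1)=0 .
\]
The ensemble is therefore still pairwise independent. The smallest $j$ with
$2^{1-j}\le N\bar u$ satisfies $4^{-j}\ge(N\bar u)^2/16$. Hence
\[
P(T>u)\ge\frac{\beta}{K(K-1)}\,\frac{(N\bar u)^2}{16}\ge c\,\frac{\bar u^2}{q^2}.
\]
In view of~(\ref{eq:last}), this completes the proof of (a).

\paragraph{Step 3: one threshold.}
Fix $u\in(p,u_1]$. Suppose that $K\le2$. Under $B_{mul}$ the number of points
above $u_1$ is binomial with mean $K/2-1/4$, and it equals $K$ with probability
at least $c$. So (b) holds for the completion of $B_{str}$.

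For $K\ge3$, put $j=\lceil N(u-p)+1/2\rceil$ and $a=i+j-1$. Since
$j\le\lceil K/2+1/4\rceil$, we have
\[
a/N\ge u,\qquad a\ge Np,\qquad N-a=K-j\ge K/4\ge Nq/4 .
\]
Start from $n=\one$. Remove the points of a uniformly random set of $j$ cells
among the first $a$, and place them independently and uniformly in the last
$N-a$ cells. Only $i-1$ points remain in the first $a$ cells, so $T>u$. The mean
counts are at most $4$, the covariance matrix is at most $3I$, and
\[
|En-\one|^2=\frac{j^2N}{a(N-a)}\le\frac{4j^2}{Npq}.
\]
Let $B$ perform this move with probability $\theta=\min\{1,rNpq/j^2\}$, and
choose $\one$ otherwise. Then $\Sigma(B)\preceq(3+4r)I$, so
Lemma~\ref{lem:complete} gives an ensemble with $P(T>u)\ge c\theta$. Finally,
\[
j/N\le u-p+\frac3{2N}\le u-p+3\sqrt{\tau pq},
\]
so that $\theta\ge v(u)/16$. This proves (b), and with it
Theorem~\ref{thm:main}. \qed

\subsection{The Median and the Extremes}

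Let us now evaluate~(\ref{eq:alpha}). Since $t\le2\tau$ and
$|u-p|\le d+\tau/2$, we have the convenient bound
\begin{equation}
w(u)\le k(u)\min\{1,\,4\tau/|u-p|\}.
\label{eq:wsimple}
\end{equation}

\begin{corollary}
\label{cor:med}
Let $\Lambda=\sup_{0<|u-1/2|\le1/4}|Q(u)-Q(1/2)|/|u-1/2|$. Then
\[
\sup_{N\text{ odd},\ \delta}\ \alpha^*_{med}/\tau\;\asymp\;1+\Lambda^2/\sigma^2 .
\]
In particular, the median has a factor $O(\tau)$ on all ensembles if and only if
$\Lambda<\infty$.
\end{corollary}

\begin{proof}
Here $p=1/2$ and $V_1\le\tau\Lambda^2/4$. Where $|F(x)-1/2|<1/4$ we have
$|x-x_p|\le\Lambda|F(x)-1/2|$, so by~(\ref{eq:wsimple}) this range contributes at
most $4\tau\Lambda^2$ to $V_2$. The remaining range contributes at most
$32\tau E(\epsilon^1-x_p)^2\le64\tau\sigma^2$. Conversely,
$V_1/\tau\to\Lambda^2/4$ as $\tau\to0$, and identical classifiers give
$\alpha=\tau=1$.
\end{proof}

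The logarithm mentioned at the start of this section can now be located. For
uniform errors, (b) shows that any bound on $P(T>u)$ valid throughout $\cC$ is at
least $c\,v(u)$ for $1/2<u\le3/4$. Integrating such bounds cannot give less than
$c\,\tau\log(2/\tau)$, whereas Corollary~\ref{cor:med} gives $C\tau$.

\begin{corollary}
\label{cor:gauss}
Let $F$ be Gaussian, and let $i\le(N+1)/2$. Then
\[
\alpha^*_{i:N}=\alpha^*_{N+1-i:N}\asymp\frac{G(r/i)}{\log(2N/i)},
\qquad
G(y)=\begin{cases}y,&y\le1,\\(1+\log y)^2,&y\ge1.\end{cases}
\]
\end{corollary}

\begin{proof}
Take $F=\Phi$. Put $y=r/i$ and $\ell=\log(2N/i)\asymp(1+|x_p|)^2$, and note that
$y\le\tau/(pq)\le4y$. For $u=\Phi(x)$ let $s=|\log(uq/(\bar up))|$. Since
$\phi/(\Phi\bar\Phi)\asymp1+|x|$, we have
$s\asymp|x-x_p|\,(1+|x_p|+|x-x_p|)$, and therefore
\[
(x-x_p)^2\asymp s^2/(\ell+s).
\]
The identity $|u-p|=pq\,k(u)(e^s-1)$ and~(\ref{eq:wsimple}) give
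\[
w\le\min\Big\{1,\frac{16y}{e^s-1}\Big\},
\qquad
v\le\min\Big\{1,\frac{16y}{(e^s-1)^2}\Big\}\quad\text{when }k\ge\tfrac12 .
\]
Both bounds decrease in $s$, so integrating over level sets yields
\[
V_1+V_2\le\frac C\ell\left(\sup_{s>0}s^2\min\Big\{1,\frac y{(e^s-1)^2}\Big\}
+\int_0^\infty s\min\Big\{1,\frac y{e^s-1}\Big\}ds\right)\le\frac{C\,G(y)}\ell .
\]
For the reverse bound take $u=p\,(1+\frac14\max\{1,\sqrt y\})$. As $py\le1$, we
have $u-p\le1/4\le q/2$. At this point $v(u)\ge\min\{1,y\}$ and
$s\asymp1+\log\max\{1,y\}\le C\ell$. Hence $V_1\ge c\,G(y)/\ell$.
\end{proof}

Table~\ref{tab:alpha} lists the main cases. For $r=1$ the order
$1/(i\log(2N/i))$ is that of an independent Gaussian sample (see~\cite{bt12}), so
pairwise independence costs only a constant at every rank. For fixed $\delta>0$,
the worst-case factor of the maximum grows like $\log N$.

\begin{table}[htb]\centering
\caption{Worst-case reduction factors for Gaussian marginals, up to absolute
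constants. Here $r=1+\delta(N-1)$.}
\label{tab:alpha}
\begin{tabular}{|l|c|}\hline
Combiner & Factor\\ \hline\hline
average, median & $r/N$\\
rank $i$, with $r\le i\le N/2$ & $r/(i\log(2N/i))$\\
minimum, maximum & $(1+\log r)^2/\log 2N$\\ \hline
\end{tabular}
\end{table}

\section{Jointly Gaussian Classifier Combining}
\label{sec:gauss}

Table~\ref{tab:alpha} allows any joint law with Gaussian marginals. When the
errors are jointly Gaussian, the median can be compared with the average
ensemble by ensemble, and with a small constant.

Quantiles of stationary Gaussian sequences have been analyzed
asymptotically~\cite{co07}. Bounds of the right order can be obtained from the
Gaussian H\"older inequality of~\cite{cdp15}, as is done for long-memory
sequences in~\cite{zcw26}. The interest of the next theorem lies in its
constant. The proof uses the classical solution of Stein's equation for a
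half-line~\cite{cgs11}, evaluated at a random threshold.

\begin{theorem}
\label{thm:gauss}
Let $N$ be odd, and let $X_1,\dots,X_N$ be jointly Gaussian and centered, with
unit variances and correlations $\rho_{lm}\ge0$. Let $Y$ be their median and
$\bar X$ their mean, so that $\Var\bar X=\tau$. Then
\[
\Var Y\le\tau/c_0^2<5.73\,\tau,
\qquad
c_0=1-\sum_{n\ge1}\frac1{2^nn^2}=0.417759\ldots
\]
No constant smaller than $4$ is valid for all such ensembles.
\end{theorem}

\begin{proof}
By continuity we may assume that the covariance matrix is nonsingular. Then
$Y=X_J$ for an almost surely unique index $J$. Let $b$ be the odd function with
$b(y)\Phi(y)=-\log(2\bar\Phi(y))$ for $y\ge0$, and put
\[
H(x,y)=b(y)\,\frac{\Phi(\min\{x,y\})\,\bar\Phi(\max\{x,y\})}{\phi(x)}.
\]
This function is locally Lipschitz, and it and its derivatives grow at most
polynomially. For $x\ne y$,
\begin{equation}
xH-\partial_xH=b(y)\big(\Phi(y)-1\{x<y\}\big),\qquad\partial_yH\le1 .
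\label{eq:stein}
\end{equation}
The identity follows by differentiation. For the inequality, the symmetry
$H(-x,-y)=-H(x,y)$ lets us assume $y\ge0$. If $x>y$, then
$\partial_yH=\frac{\bar\Phi(x)}{\phi(x)}\frac{\phi(y)}{\bar\Phi(y)}\le1$, because
$\bar\Phi/\phi$ decreases. If $x<y$, then
$\partial_yH=\frac{\Phi(x)}{\phi(x)}(b\bar\Phi)'(y)$. This is at most $1$ because
$\Phi/\phi$ increases and $\Phi\,(b\bar\Phi)'=(1-b)\phi\le\phi$.

Gaussian integration by parts gives $E[X_lY]=E\rho_{lJ}$ and
\[
E\big[X_lH(X_l,Y)\big]
=E\big[\partial_xH(X_l,Y)+\rho_{lJ}\,\partial_yH(X_l,Y)\big].
\]
On the event $J=l$, the formulas for $x<y$ and for $x>y$ give the same total
derivative along the diagonal, and we use their average. Since $\rho_{lJ}\ge0$,
(\ref{eq:stein}) implies
\[
E\Big[b(Y)\big(\Phi(Y)-1\{X_l<Y\}-\tfrac121\{X_l=Y\}\big)\Big]\le E[X_lY].
\]
Average over $l$, and put $\kappa(y)=b(y)(\Phi(y)-\frac12)$. Exactly $(N-1)/2$
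coordinates lie below $Y$ and one equals it, so
\begin{equation}
E\kappa(Y)\le E[\bar XY]\le\sqrt{\tau\,EY^2}.
\label{eq:kappa}
\end{equation}
It remains to show that $E\kappa(Y)\ge c_0EY^2$. We use two monotonicity
properties on $y>0$.

First, $\kappa'(y)/y$ is nonincreasing. With $\omega=2\Phi(y)-1$ we have
$\kappa=\frac{\omega}{1+\omega}\log\frac1{1-\omega}$, and so
\[
\frac{\kappa'(y)}y=
\left[1+\frac{1-\omega}{\omega(1+\omega)}\log\frac1{1-\omega}\right]
\cdot\left[-\frac{d\log(1-\omega^2)}{d(y^2)}\right].
\]
The first bracket is positive and decreasing, since
$\frac{1-\omega}\omega\log\frac1{1-\omega}=1-\sum_{n\ge1}\frac{\omega^n}{n(n+1)}$.
For the second, Plackett's formula~\cite{pl54} for the bivariate normal
distribution gives
\[
1-\omega^2=4\Phi(y)\bar\Phi(y)
=\frac2\pi\int_0^1\frac{e^{-y^2/(1+s)}}{\sqrt{1-s^2}}\,ds .
\]
This is a decreasing, log-convex function of $y^2$. The second bracket is
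therefore positive and nonincreasing.

Second, $R(y)=P(Y>y)/\bar\Phi(y)$ is nonincreasing. The median is a
$1$-Lipschitz function of a standard Gaussian vector. By the Gaussian
isoperimetric inequality~\cite{bo75}, $P(Y>y)=\bar\Phi(s)$ implies
$P(Y>y+a)\le\bar\Phi(s+a)$ for all $a>0$. Since $P(Y>0)=1/2$, we have $s\ge y$.
Log-concavity of $\bar\Phi$ then gives
$\bar\Phi(s+a)/\bar\Phi(s)\le\bar\Phi(y+a)/\bar\Phi(y)$, as required.

Let $\nu$ be the probability measure $4y\bar\Phi(y)\,dy$ on $(0,\infty)$, and let
$Z$ be standard normal. The variable $Y$ is symmetric, and two nonincreasing
functions are nonnegatively correlated under $\nu$. Hence
\[
E\kappa(Y)=\int\frac{\kappa'(y)}{2y}R(y)\,d\nu
\ge\int\frac{\kappa'(y)}{2y}\,d\nu\int R\,d\nu=E\kappa(Z)\,EY^2 .
\]
Finally, $E\kappa(Z)=\int_0^1\frac\omega{1+\omega}\log\frac1{1-\omega}\,d\omega
=c_0$. With~(\ref{eq:kappa}), this proves the upper bound.

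For the last assertion, let $(N+1)/2$ coordinates coincide, and let the others be
independent of these and of each other. Then $\Var Y=1$, while $\tau\to1/4$.
\end{proof}

\section{Discussion}
\label{sec:disc}

The two formulas in~(\ref{eq:tg}) can now be compared under the same
dependence. Averaging attains the factor $\tau$, which is asymptotically the
best possible guarantee. The median stays within a constant of it exactly when
the quantile function has bounded chord slopes at $1/2$. With Gaussian marginals,
the worst-case factors of the minimum and maximum remain bounded only while
$\log r=O(\sqrt{\log N})$.

The proof of Theorem~\ref{thm:main} gives slightly more than was stated. The
upper bound uses only~(\ref{eq:class}) and the fact that $\mu$ is uniform on
average. It therefore applies to biased and unequal classifiers, with $F$ taken
to be the mean of their error distributions. In addition, the bounds on
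$E(Y-x_p)^2$ use only the monotonicity of the loss on each side of $x_p$. They
hold for $E|Y-x_p|^a$, for every $a>0$ and with the same constants, once the
square and its derivative are replaced accordingly in $V_1$ and $V_2$.

Several limitations should be noted. We have kept the model of~\cite{tg99}, in
which errors are independent across classes and have a law that does not vary
with the input. Our correlation factor is more restrictive than ordinary
correlation; the example in Section~\ref{sec:lin} shows that some strengthening
is necessary. Theorem~\ref{thm:main} determines the order of the worst case, not
its exact constant. The best constant in Theorem~\ref{thm:gauss} lies between $4$
and $5.73$. We expect it to be $4$, but have not proved this.

\end{document}
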